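# Denominators govern the degree of certificates of the Orbit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the degree of the polynomials needed in a quantifier-free inductive certificate of non-reachability for the Kannan-Lipton Orbit Problem. Degree 2 is enough for integer matrices. For every fixed $q\ge 2$, we prove that the worst-case degree for $d\times d$ matrices with entries in $\frac1q\mathbb Z$ is $2^{d^{1/2+o(1)}}$. We also prove that, when $d$ and $q$ are fixed and the entries lie in $q^{-b}\mathbb Z$, it is $\Theta(b^\kappa)$. Here $\kappa$ is the largest integer $t\geq 0$ with $2(t+1)\lceil t/s\rceil\le d$, and $s$ is the number of prime divisors of $q$. The lower bounds hold however many iterations are unrolled and however many inequalities are used.

## 1 Introduction

A standard way to show that a loop avoids a state is to exhibit an invariant that excludes it. Tools that search for polynomial invariants often fix a degree in advance. The method of de Oliveira, Prevosto, Habermehl and Bensalem [1], for instance, *elevates* a linear transformation to the monomials of degree at most $k$, and reads certificates off the left-eigenvectors of the elevated matrix. Its cost is driven by $k$, so one would like to know how large $k$ has to be.

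**The Kannan-Lipton Orbit Problem.** Given $A\in\mathcal M_d(\mathbb Q)$ and $X,Y\in\mathbb Q^d$, this problem asks whether $A^nX=Y$ for some $n$. Fijalkow et al. [2] characterize the instances that have a semialgebraic certificate, and [3] decides whether a semilinear one exists. In [1], degree 2 is used when some eigenvalue has modulus different from 1 or when $A$ is not diagonalizable. It is also shown there, by Kronecker's theorem, that unreachable integer instances always have a certificate. We determine how much of this survives when denominators are allowed.

Let $D(d,q)$ be the largest degree required by an instance of dimension $d$ that has a certificate and whose matrix has entries in $\frac1q\mathbb Z$. Let $s$ be the number of prime divisors of $q\geq 2$, and let $\kappa=\kappa(d,s)\le\sqrt{sd/2}$ be the exponent given in the abstract. We show that

- for all $d,q\ge 2$, $D(d,q)\le 2^{O((\kappa+1)\log^3d)}(\log q)^{\kappa}$ (Theorem 1);
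- for fixed $d$ and $q$, $D(d,q^b)=\Theta(b^{\kappa})$, so this exponent is exact (Theorem 2);
- for fixed $q\geq2$, $2^{\Omega(\sqrt d)}\le D(d,q)\le 2^{O(\sqrt d\log^3 d)}$ (Theorem 3).

In particular, allowing the denominator 2 takes the degree from a constant to $2^{d^{1/2+o(1)}}$.

| | Integer matrices | Fixed dimension | Growing dimension |
|---|---|---|---|
| [1, 2] | A certificate always exists | Criterion for existence | Criterion for existence |
| Length of eigenvalue relations [4], entries of height $h$ | | $O((\log h)^d)$ | $2^{O(d^2\log d)}$ for fixed $h$ |
| Contributions | | Degree $\Theta(b^\kappa)$ for denominator $q^b$ | Degree $2^{d^{1/2+o(1)}}$ for fixed $q\ge 2$ |

**Table 1** Earlier results and the contributions of this paper.

Earlier upper bounds go through the multiplicative relations among eigenvalues. Masser's theorem [6] is used for this purpose in [2, 4, 5], and Vaaler [7] gives a general bound whose exponent is the rank of the group generated. For Frobenius eigenvalues, Dupuy, Kedlaya and Zureick-Brown [8] apply a form of Siegel's lemma to valuations, and their exponent is also linear in the rank. We use valuations too, but we treat one representation of the Galois group at a time. This is the source of the square root.

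Lower bounds on the degree of the equations of a Zariski closure appear in [4]. Such bounds do not carry over to certificates, which may use inequalities. For example, the orbit of $(1,1)$ under $\mathrm{diag}(2^b,1/2)$ has Zariski closure $xy^b=1$, yet all its unreachable targets have quadratic certificates.

To keep denominators bounded, our examples borrow an idea from the disproof of the unit distance conjecture, as presented in [9]: class field towers with a split prime supply many numbers of modulus 1 with a fixed denominator. We need in addition that all their conjugates, up to inversion, be multiplicatively independent.

## 2 Setting

Logarithms are in base 2, and $\mathbb T$ is the unit circle of $\mathbb C$. An instance is written $\mathcal O(A,X,Y)$.

▶ **Definition 1.** A *certificate* of $\mathcal O(A,X,Y)$ is a pair $(N,P)$, with $N\in\mathbb N$ and $P\subseteq\mathbb R^d$, such that

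- $A^nX\ne Y$ for $n<N$;
- $A^NX\in P$ and $AP\subseteq P$;
- $Y\notin P$.

It has *degree at most* $k\geq1$ if $P$ is a finite Boolean combination of inequalities $p(v)\ge0$, where each $p$ has real algebraic coefficients and degree at most $k$. An instance is *certifiable* if it has a certificate of some degree, and its *degree* is the least such $k$. We write $D(d,q)$ for the supremum of the degrees of the certifiable instances of dimension $d$ with $qA\in\mathcal M_d(\mathbb Z)$.

**Remarks.** The condition $AP\subseteq P$ is that of [2]. It is not written in Definition 3 of [1], although the certificate sets are described there as invariants. Without it, the complement of $\{Y\}$ would certify every unreachable instance.

Sets of degree at most $k$ are exactly the semilinear conditions on the monomials of degree at most $k$. A lower bound on the degree therefore limits every method that derives linear conditions from the elevated matrix $\Psi_k(A)$ of [1].

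▶ **Definition 2.** For $d\ge2$ and $s\ge1$, $\kappa(d,s)$ is the largest integer $t\ge0$ such that $2(t+1)\lceil t/s\rceil\le d$.

For example, $\kappa(d,1)$ reaches the values $1,2,3,4$ at $d=4,12,24,40$, whereas $\kappa(d,s)=\lfloor d/2\rfloor-1$ when $s\ge d/2-1$.

▶ **Definition 3.** A *relation* of $\lambda\in\mathbb T^r$ is a vector $m\in\mathbb Z^r$ such that $\lambda^m=\prod_j\lambda_j^{m_j}$ is a root of unity. Its *length* is $\|m\|=\sum_j|m_j|$. We write $\rho(\lambda)$ for the least integer $\rho\ge1$ such that the relations of length at most $\rho$ span all relations over $\mathbb Q$. Finite subsets of $\mathbb T$ are treated as tuples.

Denominators can be traded for dimension.

▶ **Lemma 1.** $D(d,q)$ is nondecreasing in $d$, and $D(d,q)\le D(d,q')$ if $q$ divides $q'$. Moreover, $D(d,q^n)\le D(nd,q)$.

**Proof.** The first claim follows by adding zero coordinates, and the second is immediate. For the third, suppose that $q^nA$ is integral and set
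$$A'(v_0,\dots,v_{n-1})=(q^{n-1}Av_{n-1},\ v_0/q,\ \dots,\ v_{n-2}/q).$$
Then $qA'$ is integral. Let $\iota_j(v)$ have $q^{-j}v$ in position $j$ and zeros elsewhere. We have $A'\iota_j=\iota_{j+1}$ for $j<n-1$, and $A'\iota_{n-1}=\iota_0A$.

A certificate $(N,P)$ of $\mathcal O(A,X,Y)$ gives the certificate $(nN,\bigcup_j\iota_j(P))$ of $\mathcal O(A',\iota_0X,\iota_0Y)$, because $\iota_j(v)=\iota_0(Y)$ forces $v=Y$. Conversely, a certificate $(N,P')$ of the latter gives the certificate $(N,\iota_0^{-1}(P'))$ of the former. Neither operation raises the degree. ◀

## 3 Degree of certificates by multiplicative relations

### 3.1 Certificate sets of the rational Orbit Problem

We first reduce upper bounds to a question on relations. The case analysis and the sets used in Cases 1 to 3 are essentially those of [1, 2].

▶ **Property 1.** A certifiable instance has degree at most 2, or degree at most $\rho(\Omega)$ for some set $\Omega\subseteq\mathbb T$ of eigenvalues of $A$ that is closed under Galois conjugation.

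**Proof.** Let $X'=A^dX$, and let $W$ be the real span of the orbit of $X'$. This space is defined over $\mathbb Q$, and $A$ is invertible on it. Since $Y$ is unreachable, it suffices to find a stable set that the orbit enters and that excludes $Y$.

**Case 1: $Y\notin W$.** Take $P=W$.

From now on $Y\in W$, all sets are subsets of $W$, and eigenvalues are those of $A|_W$. A left-eigenvector is a nonzero linear form $\varphi:W\to\mathbb C$ with $\varphi\circ A=\lambda\varphi$. It cannot vanish at $X'$, so every eigenspace has dimension 1.

**Case 2: some eigenvalue has modulus different from 1.** If $|\lambda|>1$, take $\{|\varphi|^2>|\varphi(Y)|^2\}$. If $|\lambda|<1$, take $\{|\varphi|^2<|\varphi(Y)|^2\}$ when $\varphi(Y)\ne0$, and $\{\varphi\neq0\}$ otherwise.

**Case 3: all eigenvalues have modulus 1 and $A|_W$ is not diagonalizable.** There are a left-eigenvector $\varphi_0$ and a form $\varphi_1$ with $\varphi_1\circ A=\lambda(\varphi_1+\varphi_0)$. The quadratic form $f=\mathrm{Re}(\varphi_1\overline{\varphi_0})$ satisfies $f(Av)=f(v)+|\varphi_0(v)|^2$. Along the orbit of $X'$, $|\varphi_0|$ is a positive constant. Take $\{f>f(Y)\}$.

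**Case 4: all eigenvalues have modulus 1 and $A|_W$ is diagonalizable.** Let $\Omega$ be the spectrum. The coordinates $z_\lambda(v)=\varphi_\lambda(v)/\varphi_\lambda(X')$ embed $W$ in $\mathbb C^\Omega$. They turn $A$ into multiplication by the tuple $g=(\lambda)_{\lambda\in\Omega}$. The closure of the orbit of $X'$ becomes the compact group $\Gamma$ generated by $g$.

For a diagonal matrix with algebraic entries of modulus 1, a stable semialgebraic set that contains a point contains the closure of its orbit [2, Lemma 11]. As the instance is certifiable, $z(Y)\notin\Gamma$. It remains to define $\Gamma$ in low degree.

Let $m_1,\dots,m_l$ be spanning relations of length at most $\rho(\Omega)$, and put
$$H=\{z\in\mathbb T^\Omega:\ z^{m_i}\in\langle g^{m_i}\rangle\text{ for all }i\}.$$
Each group $\langle g^{m_i}\rangle$ is finite, and $z_\lambda^{-1}=\overline{z_\lambda}$ on $\mathbb T$. So $H$ has degree at most $\max(2,\rho(\Omega))$. It is a closed group that contains $\Gamma$ and has the same dimension, hence $\Gamma$ and $H\setminus\Gamma$ are disjoint compact sets. A finite union of rational boxes then contains the first and misses the second. Its intersection with $H$ is $\Gamma$. ◀

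### 3.2 Short relations among eigenvalues

Let $\Delta_d$ be the largest value, over transitive permutation groups on at most $d$ points, of the least common multiple of the sizes of the orbits on ordered pairs. Clearly $\Delta_d\le d!$, which is enough in fixed dimension. The next estimate depends on the classification of finite simple groups.

▶ **Property 2.** $\Delta_d\le 2^{O(\log^3d)}$.

**Proof.** We use two results on permutation groups.

- A primitive group of degree $n$ has order less than $n^{1+\log n}$, or is one of four Mathieu groups, or lies between $\mathrm{Alt}(m)^r$ and $\mathrm{Sym}(m)\wr\mathrm{Sym}(r)$ with $n=\binom mj^r$ for some $j$ [10, Theorem 1.1].
- Let $m\ge10$ and $1\leq h\le m/2$. A subgroup of $\mathrm{Alt}(m)$ of index less than $\binom mh$ contains the pointwise stabilizer of a set of fewer than $h$ points, or has index $\frac12\binom m{m/2}$ with $m$ even [11, Theorem 5.2A].

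Let $G$ be transitive of degree $n\ge2$. Its orbit sizes on pairs are indices of subgroups, and they are at most $n^2$. We show that all primes dividing such indices divide one integer $Q\le2^{O(\log^2n)}$. There are then $O(\log^2n)$ such primes. Each contributes at most $n^2$ to the least common multiple, which proves the claim.

There are primitive groups $G_i$ of degrees $n_i$, with $\prod n_i=n$, whose composition factors include those of $G$. To see this, take a system of minimal blocks of size greater than 1, and let $G_1$ be the primitive group induced on a block. The kernel of the action on the blocks is a subdirect product of copies of a normal subgroup of $G_1$, so its composition factors occur in $G_1$. Now apply induction to the action on the blocks.

By the first result, there is an integer $Q_i\le2^{O(\log^2n_i)}$ that is divisible by the order of every composition factor of $G_i$, except possibly for factors isomorphic to one group $\mathrm{Alt}(m_i)$ with $m_i\le n_i$. Indeed, in the wreath product case $r\le\log n_i$, and $\mathrm{Alt}(m)^r$ has index at most $2^rr!$. If $m\le4$, the whole group has order at most $24^rr!$.

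Put $h=\lceil2\log n\rceil+1$, and consider a subgroup of $\mathrm{Alt}(m_i)$ of index at most $n^2<2^h$. If $m_i\ge4h$, the second result shows that its index divides $m_i(m_i-1)\cdots(m_i-h+1)$. Otherwise its index divides $m_i!$. In both cases it divides a fixed integer $Q_i'\le n_i^{4h}$.

Finally, the index of a subgroup of $G$ is a product of indices of subgroups of the composition factors of $G$. So $Q=\prod Q_iQ_i'$ has the required properties. ◀

▶ **Property 3.** Let $d\geq2$, and let $q\ge2$ have $s$ prime divisors. Let $\Omega\subseteq\mathbb T$ be a set of at most $d$ algebraic numbers, closed under Galois conjugation, such that $q\lambda$ is an algebraic integer for all $\lambda\in\Omega$. Then
$$\rho(\Omega)\le\rho_0:=d^4\Delta_d\,(d^5\Delta_d\log q)^{\kappa(d,s)}.$$

**Proof.** Let $L=\mathbb Q(\Omega)$ and $G=\mathrm{Gal}(L/\mathbb Q)$. Let $V=\mathbb Q^\Omega$ be the permutation module, and let $\pi:V\to L^\times\otimes\mathbb Q$ be the $G$-linear map that sends $m$ to $\prod\lambda^{m_\lambda}$. The relations span $U=\ker\pi$. Let $U'\subseteq U$ be the submodule spanned by the relations of length at most $\rho_0$, and suppose that $U'\ne U$.

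Since $\lambda^{-1}=\bar\lambda\in\Omega$, every $\lambda\in\Omega$ is a unit outside $q$. Moreover $|v(\lambda)|\le\log q$ for every valuation $v$ above a prime $p\mid q$, normalized by $v(p)=1$. By Kronecker's theorem, a product of powers of elements of $\Omega$ is a root of unity if and only if all these valuations vanish on it.

*Step 1: a multiplicity bound.* Choose an irreducible complex character $\chi$ occurring in $U/U'$. Let $e$ be its degree, and let $t\ge0$ be its multiplicity in $V/U$. It occurs at least $t+1$ times in $V/U'$. The relations $\lambda\bar\lambda=1$ lie in $U'$, so $\dim V/U'\le d/2$. Hence $2e(t+1)\le d$.

The valuations embed $V/U$ in a sum of $s$ transitive permutation modules, given by the primes of $L$ above each $p\mid q$. Each of them contains $\chi$ at most $e$ times, so $t\le se$. The two inequalities give $t\le\kappa(d,s)$.

*Step 2: small integer endomorphisms.* Let $f$ be the number of Galois conjugates of $\chi$, and let $\nu\geq1$ be its multiplicity in $V$. Let $\varepsilon\in\mathbb Q[G]$ be the sum of the central idempotents of these conjugates. It acts on $V$ as an orthogonal projection, so its matrix has entries of absolute value at most 1. This matrix is block diagonal along the orbits of $G$ on $\Omega$.

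The algebra $B=\mathrm{End}_G(V)$ has as a basis the $0/1$ matrices $E_\omega$ of the orbits $\omega$ of $G$ on $\Omega\times\Omega$. The entries of $\varepsilon$ have a constant value $\varepsilon_\omega$ on $\omega$, and
$$|\omega|\,\varepsilon_\omega=\mathrm{tr}(\varepsilon E_\omega^{\mathsf T}).$$
This is an integer, since it is the trace of $E_\omega^{\mathsf T}$ on the lattice $\varepsilon V\cap\mathbb Z^\Omega$.

Thus there is a diagonal matrix $Z$, constant on each orbit and with entries in $\{1,\dots,\Delta_d\}$, such that $\varepsilon Z$ is integral. As $Z$ is invertible in $B$, the matrices $E_\omega\varepsilon Z$ span $\varepsilon B$. They are integral, and their columns have length at most $d^2\Delta_d$.

By semisimplicity, the map $\varepsilon B\to\mathrm{Hom}_G(\varepsilon V,V/U')$ is onto. Its target has dimension at least $J:=f\nu(t+1)$. Among our spanning matrices we can therefore choose $a_1,\dots,a_J$ with linearly independent images. Note that $J\le d^2$.

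*Step 3: Siegel's lemma.* Consider the linear system $\pi\circ\sum_j x_ja_j=0$. Its rank is at most
$$\dim\mathrm{Hom}_G(\varepsilon V,V/U)=f\nu t.$$
For $\lambda\in\Omega$, let $\gamma_{j,\lambda}=\prod_{\mu\in\Omega}\mu^{(a_j)_{\mu\lambda}}$. Since $a_j$ commutes with $G$, this number is fixed by the stabilizer of $\lambda$, so it lies in $\mathbb Q(\lambda)$. The system is thus equivalent to
$$\sum_jx_j\,\mathrm{ord}_{\mathfrak p}(\gamma_{j,\lambda})=0\qquad(\lambda\in\Omega,\ \mathfrak p\text{ a prime of }\mathbb Q(\lambda)\text{ dividing }q).$$
Ramification indices in $\mathbb Q(\lambda)$ are at most $d$. The coefficients are therefore integers of absolute value at most $C=d^3\Delta_d\log q$.

Siegel's lemma [12, Lemma 2.9.1] states that $M<J$ homogeneous equations in $J$ unknowns, with integer coefficients bounded by $C$, have a nonzero integer solution bounded by $(JC)^{M/(J-M)}$. Here we may take $M\le f\nu t$, so the exponent is at most $t$. If $M=0$, take a unit vector.

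For this solution, the columns of $a=\sum x_ja_j$ are relations of length at most
$$J\,(JC)^t\,d^2\Delta_d\le\rho_0.$$
They all lie in $U'$, so $a$ has image zero in $\mathrm{Hom}_G(\varepsilon V,V/U')$. This contradicts the choice of the $a_j$. ◀

▶ **Theorem 1.** We have $D(d,1)\le2$. If $d\ge2$ and $q\ge2$ has $s$ prime divisors, then
$$D(d,q)\le d^4\Delta_d\,(d^5\Delta_d\log q)^{\kappa(d,s)},\qquad\text{where }\Delta_d\le2^{O(\log^3d)}.$$

**Proof.** If $qA$ is integral, then $q\lambda$ is an algebraic integer for every eigenvalue $\lambda$. For $q\geq2$, combine Properties 1, 2 and 3. For $q=1$, the set $\Omega$ of Property 1 consists of roots of unity by Kronecker's theorem, as in [1], so $\rho(\Omega)=1$. ◀

### 3.3 Instances without certificates of low degree

The following obstruction does not depend on the index $N$ or on the Boolean structure of $P$.

▶ **Property 4.** Let $\lambda\in\mathbb T^r$ have no nonzero relation of length at most $2k$. Let $P\subseteq\mathbb C^r=\mathbb R^{2r}$ be a finite Boolean combination of real polynomial inequalities of degree at most $k$, with $\lambda P\subseteq P$ for the coordinatewise product. If $P$ meets $\mathbb T^r$, then it contains $\mathbb T^r$.

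**Proof.** Let $T$ be the identity component of the compact group generated by $\lambda$, let $h$ be its index, and put $g=\lambda^h$. Every tail of $(g^n)_{n\ge0}$ or of $(g^{-n})_{n\ge0}$ is dense in $T$.

On $\mathbb T^r$, a polynomial $p$ of degree at most $k$ is a linear combination of characters $z^m$ with $\|m\|\le k$. These characters remain distinct on $T$, since otherwise the difference of two exponents would be a relation. Suppose that $p$ is not identically zero on $\mathbb T^r$. By linear independence of characters, it is not identically zero on any coset $Tz$. Since $T$ is connected and $p$ is analytic, its zeros are nowhere dense in each coset.

Among the polynomials defining $P$, keep those that are not identically zero on $\mathbb T^r$. Let $O$ be the set of points of $\mathbb T^r$ where none of them vanishes. Then $O_1=O\cap P$ and $O_0=O\setminus P$ are open in $\mathbb T^r$, and $O$ is dense in every coset of $T$. So the open sets $TO_1$ and $TO_0$ cover $\mathbb T^r$.

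These two sets are disjoint. Indeed, if $z$ belonged to both, the sequence $g^nz$ would visit $O_1$ and later $O_0$, contradicting stability.

If $x\in P\cap\mathbb T^r$, then some $g^nx$ with $n\geq0$ lies in $O$, hence in $O_1$. If $y\in\mathbb T^r\setminus P$, then some $g^{-n}y$ with $n\geq0$ lies in $O$, hence in $O_0$. As $\mathbb T^r$ is connected, $x$ and $y$ cannot both exist. ◀

We now need rational matrices whose eigenvalues have relations, but only long ones. Let $F$ be a CM field of degree $2e$, that is, a totally imaginary quadratic extension of a totally real field. Choose embeddings $\tau_1,\dots,\tau_e:F\to\mathbb C$, one from each conjugate pair.

▶ **Definition 4.** A family $u_1,\dots,u_t\in F$ is *free* if $u_i\bar u_i=1$ for all $i$ and the $et$ numbers $\tau_j(u_i)\in\mathbb T$ have no nonzero relation.

We arrange such a family in a chain, which is a standard way to force long relations.

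▶ **Property 5.** Let $u_1,\dots,u_t$ be free, with $t\ge1$, and suppose that every $qu_i$ is an algebraic integer. Then, for every integer $\beta\ge1$,
$$D\big(2e(t+1),\,q^{\beta+1}\big)>\beta^t/2.$$

**Proof.** Put $u_0=u_{t+1}=1$ and $\lambda_i=u_{i+1}^\beta/u_i$ for $0\le i\le t$. Let $A$ be the matrix of multiplication by $(\lambda_0,\dots,\lambda_t)$ on $F^{t+1}$, in an integral basis. Since $u_i^{-1}=\bar u_i$, the matrix $q^{\beta+1}A$ is integral. Take
$$X=(1,1,\dots,1),\qquad Y=(-1,1,\dots,1)\quad\text{in }F^{t+1}.$$
The embeddings identify $(F\otimes\mathbb R)^{t+1}$ with $\mathbb C^{e(t+1)}$. There, $A$ multiplies the coordinate $z_{ij}$ by $\tau_j(\lambda_i)$, and $X$ and $Y$ lie on the unit torus. For an integer vector $m$ we have
$$\prod_{i,j}\tau_j(\lambda_i)^{m_{ij}}=\prod_{j=1}^e\prod_{i=1}^t\tau_j(u_i)^{\beta m_{i-1,j}-m_{ij}}.$$
So $m$ is a relation if and only if $m_{ij}=\beta^im_{0j}$ for all $i$ and $j$, and in that case the product equals 1.

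The set $\{z:\prod_iz_{i1}^{\beta^i}=1\}$ is therefore stable. It contains $X$ and not $Y$, so the instance is certifiable. On the other hand, every nonzero relation has length greater than $\beta^t$. By Property 4, a stable set of degree at most $\beta^t/2$ that contains $A^NX$ also contains $Y$. ◀

**Example.** Take $F=\mathbb Q(\sqrt{-1})$ and $u_1=(3+4\sqrt{-1})/5$. We obtain instances of dimension 4 and unbounded degree. Thus the quadratic sets $|\varphi(v)|=|\varphi(X)|$ used in the proof of [1, Theorem 3] do not settle the diagonalizable case, and no fixed elevation does.

Next take $\beta=2$ and $u_i=w_i/\bar w_i$, where the $w_i$ are Gaussian primes above the first $t$ primes congruent to 1 modulo 4. The entries have $O(\log d)$ bits, and the degree exceeds $2^{d/2-2}$. An invariant of polynomial size, as in [2], must therefore be written succinctly, for instance with binary exponents.

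**Remark.** The lower bound persists if, following [1], we view $P$ as a set of rational points and ask for stability only at those points. In the proof of Property 4, the set $TO_0\cap TO_1$ is open, so $z$ can be chosen in any dense subset of the torus. The rational points $(w_i/\bar w_i)_i$, with $w_i\in F^\times$, form such a subset.

### 3.4 Exact growth of the degree

The last example spends a new prime on each $u_i$. To reach the exponent $\kappa$, each prime has to serve $e$ times.

▶ **Property 6.** Let $S$ be a set of $s\ge1$ primes with product $q_0$, let $\ell\notin S$ be an odd prime, and let $R\ge1$. There is an integer $c=c(S,\ell,R)$ with the following property.

Let $K$ be a totally real Galois field of degree $e$, with $|\mathrm{disc}\,K|\le R^e$, in which all primes of $S\cup\{\ell\}$ split completely. Then some CM field of degree $2e$ contains a free family $u_1,\dots,u_{se}$ of units outside $S$, such that $q_0^cu_i$ is an algebraic integer for all $i\le se/2$.

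**Proof.** The constants $C_1,C_2,C_3\geq1$ below depend only on $S$, $\ell$ and $R$.

*Step 1: the field.* View $\mathcal O_K$ as a lattice of $\mathbb R^e$. Its dual is the inverse different, whose nonzero elements have absolute field norm at least $R^{-e}$. By the inequality of arithmetic and geometric means, their Euclidean norm is at least $\sqrt e/R$.

Banaszczyk's theorem [13] states that, in dimension $e$, the covering radius of a lattice times the minimum of its dual is at most $e/2$. So every class modulo $\ell\mathcal O_K$ contains an element $\alpha$ with $\mathrm{Tr}(\alpha^2)\le e\ell^2R^2/4$. Fix a prime $\mathfrak l_0$ above $\ell$, and choose such an $\alpha$ that is congruent to 1 modulo $\mathfrak l_0$ and to 0 modulo the other primes above $\ell$.

Let $a$ be the least positive multiple of $8q_0$ such that $1-a$ is not a square modulo $\ell$. Put
$$\delta=8q_0\ell-1+a\alpha^2,\qquad F=K(\sqrt{-\delta}).$$
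As $\delta$ is totally positive, $F$ is a CM field. Since $-\delta\equiv1\pmod{8q_0}$, the primes of $S$ split completely in $F$. Since $-\delta\equiv1-a\alpha^2\pmod\ell$, the prime $\mathfrak l_0$ is the only prime of $K$ above $\ell$ that does not split in $F$.

The restrictions of the $\tau_j$ to $K$ are the $e$ automorphisms of $K$, and they send $\mathfrak l_0$ to $e$ different primes. Hence *the quadratic extensions $\tau_j(F)$ of $K$ are pairwise distinct*.

The inequality of means gives $N_{K/\mathbb Q}(\delta)\le C_1^e$, so
$$|\mathrm{disc}\,F|\le R^{2e}\,4^e\,N_{K/\mathbb Q}(\delta)\le C_2^e.$$
Every ideal class of $F$ contains an integral ideal of norm at most $|\mathrm{disc}\,F|^{1/2}$. At most $x^2\zeta_F(2)\le4^ex^2$ such ideals have norm at most $x$. The class number of $F$ is thus at most $C_3^e$.

*Step 2: the numbers.* Put $n=se$, and let $\mathfrak P_1,\bar{\mathfrak P}_1,\dots,\mathfrak P_n,\bar{\mathfrak P}_n$ be the primes of $F$ above $S$. The vectors $y\in\mathbb Z^n$ for which $\prod_l\mathfrak P_l^{y_l}$ is principal form a lattice of index at most $C_3^e$.

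By Minkowski's second theorem, this lattice contains independent vectors $y^{(1)},\dots,y^{(n)}$, of nondecreasing sup norm, with $\prod_i\|y^{(i)}\|_\infty\le C_3^e$. All factors are at least 1, so $\|y^{(i)}\|_\infty\le C_3^2$ for $i\le n/2$.

Let $w_i$ generate the ideal attached to $y^{(i)}$, and put $u_i=w_i/\bar w_i$. Its order is $y^{(i)}_l$ at $\mathfrak P_l$, $-y^{(i)}_l$ at $\bar{\mathfrak P}_l$, and 0 elsewhere. So the $u_i$ are multiplicatively independent, and we can take $c=\lceil C_3^2\rceil$.

*Step 3: freeness.* Let $L$ be the compositum of the fields $\tau_j(F)$, and let $\chi_j$ be the quadratic character of $\mathrm{Gal}(L/K)$ attached to $\tau_j(F)$. If $u\bar u=1$, then $\sigma\in\mathrm{Gal}(L/K)$ sends $\tau_j(u)$ to $\tau_j(u)^{\chi_j(\sigma)}$.

The $\chi_j$ are distinct, so their eigenspaces in $L^\times\otimes\mathbb Q$ are in direct sum. If $\prod_j\tau_j(\prod_iu_i^{m_{ij}})$ is a root of unity, then each $\prod_iu_i^{m_{ij}}$ is therefore a root of unity. By Step 2, $m=0$. ◀

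▶ **Theorem 2.** Fix $d\ge2$, and fix $q\ge2$ with $s$ prime divisors. As $b\to\infty$,
$$D(d,q^b)=\Theta\big(b^{\kappa(d,s)}\big).$$

**Proof.** The upper bound is Theorem 1. For the lower bound, let $t=\kappa(d,s)$, which we may assume positive, and let $e=\lceil t/s\rceil$. Let $S$ be the set of prime divisors of $q$, and let $\ell\notin S$ be an odd prime.

Choose a prime $r\notin S\cup\{\ell\}$ that splits completely in the field generated by the $2e$-th roots of unity and the $e$-th roots of the elements of $S\cup\{\ell\}$. Then $r\equiv1\pmod{2e}$, and $-1$ and all elements of $S\cup\{\ell\}$ are $e$-th powers modulo $r$. So the subfield $K$ of degree $e$ of the $r$-th cyclotomic field is totally real, and these primes split completely in it.

As $t\le se$, Property 6 gives a free family $u_1,\dots,u_t$ of units outside $S$. Choose $c'\geq1$ such that all $q^{c'}u_i$ are algebraic integers, and put $\beta=\lfloor b/c'\rfloor-1$. Since $2e(t+1)\le d$, Property 5 and Lemma 1 give $D(d,q^b)>\beta^t/2$ for $b\ge2c'$. ◀

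When $d$ grows, we need fields $K$ for which $R$ stays bounded. The next lemma is classical, and we follow the argument in [9, Section 2].

▶ **Lemma 2.** For every finite set $\Sigma$ of primes, there is $R$ such that for every power of two $e$, some totally real Galois field of degree $e$ has discriminant at most $R^e$ and is completely split at all primes of $\Sigma$.

**Proof.** Let $\Pi$ consist of $n$ primes congruent to 1 modulo $8\prod_{p\in\Sigma}p$. The Galois group of the maximal pro-2 extension of $\mathbb Q$ unramified outside $\Pi\cup\{\infty\}$ has generator rank $n$ and relation rank at most $n$ [14, Theorems 11.5 and 11.8].

Killing complex conjugation and a Frobenius element at each $p\in\Sigma$ adds at most $|\Sigma|+1$ relations. It leaves the generator rank unchanged, because the fields $\mathbb Q(\sqrt r)$ with $r\in\Pi$ are real and split at $\Sigma$. If $n+|\Sigma|+1<n^2/4$, the quotient is infinite by the Golod-Shafarevich theorem.

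An infinite pro-2 group has a finite quotient of every order $2^j$. The corresponding fields are tamely ramified, so we can take $R=\prod_{r\in\Pi}r$. ◀

▶ **Theorem 3.** For every $q\ge2$, there are constants $c_q,C_q>0$ such that, for all sufficiently large $d$,
$$2^{c_q\sqrt d}\le D(d,q)\le2^{C_q\sqrt d\,\log^3d}.$$

**Proof.** The upper bound follows from Theorem 1, since $\kappa(d,s)\le\sqrt{sd/2}$.

For the lower bound, choose a prime $p\mid q$ and an odd prime $\ell\neq p$. Apply Lemma 2 with $\Sigma=\{p,\ell\}$, and then Property 6 with $S=\{p\}$. For every power of two $e\ge2$, we get a free family of $e/2$ numbers $u_i$ in a CM field of degree $2e$. All $p^cu_i$ are algebraic integers, and $c$ does not depend on $e$. By Lemma 1 and Property 5 with $\beta=2$,
$$D\big(3c\,e(e+2),\,q\big)\ \ge\ D\big(e(e+2),\,p^{3c}\big)\ >\ 2^{e/2-1}.$$
Given $d$, take the largest power of two $e$ with $3c\,e(e+2)\le d$. Then $e=\Omega(\sqrt d)$, and Lemma 1 concludes. ◀

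**Remark.** These examples do not rely on huge numerators. In Theorem 2 the field is fixed and multiplication by $\lambda_i$ is an isometry, so the entries have $O(b)$ bits. In Theorem 3 the lattice $\mathcal O_F$ has minimum at least 1 and covolume $2^{O(e)}$. In an LLL-reduced basis, Cramer's rule then gives entries of $O(e^2)=O(d)$ bits.

## 4 Conclusion and future work

Bounded degree for integer matrices does not extend to any larger denominator. Matrices with entries in $\frac12\mathbb Z$ already require degree $2^{\Omega(\sqrt d)}$. Nevertheless, a fixed set of primes in the denominators is much better than an arbitrary one, since it lowers the exponent of the precision $b$ from about $d/2$ to about $\sqrt{sd/2}$. This applies in particular to matrices with binary fixed-point entries, iterated in exact arithmetic.

Theorem 3 leaves a factor $\log^3d$ between the two exponents, and the exact order of $\log D(d,2)$ remains open. Our lower bounds also concern quantifier-free certificates only, since existential variables can express high powers by repeated squaring. It would be interesting to know how many such variables a quadratic certificate needs.
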